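# A Direct Proof of Lossless Convexification for a Class of Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— A theorem of Blackmore, Açıkmeşe and Carson says that a lower bound on control effort can be relaxed without changing the optimum. It assumes a free final time, a nonvanishing running cost and an observable costate system, and its proof rests on the maximum principle. We prove it with one integration by parts and the implicit function theorem. The proof applies to continuously differentiable dynamics, continuous cost and effort functions, and any target set. Observability may be given by the authors' almost-everywhere rank test, or by their definition on subintervals when the optimal controls are continuous almost everywhere. A counterexample shows that, for measurable controls, the definition on subintervals is not enough by itself.**

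## I. Introduction

This paper concerns optimal control problems in which the control effort must stay between two positive bounds. A rocket engine that cannot be throttled to zero imposes such a constraint, as does an aircraft with a minimum commanded speed. The lower bound makes the control set nonconvex. Lossless convexification moves both bounds onto a slack variable, and shows that optimal solutions of the relaxed problem still obey the original constraint.

The method was developed for planetary landing in [2] and for linear systems in [1]. Blackmore, Açıkmeşe and Carson [4, Theorem 1] extended it to nonlinear dynamics, and [12] surveys the subject. Their proof invokes Pontryagin's maximum principle [3] and its transversality condition for a free final time. Later continuous-time work, such as [11], also relies on the maximum principle. The analysis in [10] avoids it, but treats discrete-time linear systems. We know of no earlier proof of the nonlinear theorem that does without it.

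Our proof keeps the slack variable fixed, so that the cost depends only on the final time. Wherever the relaxed constraint is inactive, the control can then be varied free of charge. Observability makes these variations rich enough to reach the same final state a little earlier or a little later. One of the two is cheaper, which contradicts optimality.

The ingredients are classical. Steering with the costate output is Kalman's Gramian construction [9]. Passing from the linearized system to the nonlinear one by the implicit function theorem is standard; see [15] and [5, Section II-A]. The closest idea, using spare control authority to arrive sooner, comes from proofs of the bang-bang property for linear evolution equations by Fattorini [8] and by Mizel and Seidman [13]; see [16] for an account. Our contribution is to combine these ideas into a short proof of the theorem of [4].

One hypothesis needs care. In [4], observability is defined on subintervals and is stated to be equivalent to a rank test holding almost everywhere. The two are not equivalent. We prove the theorem under the rank test for measurable controls, and under the interval definition for controls that are continuous almost everywhere. Under the interval definition alone, the statement is false.

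Section II contains the proof, and Section III applies it to two vehicle problems. Section IV gives the counterexample, and Section V compares the proof with the original one.

## II. Lossless Convexification

We study the system

$$\dot x=f\big(t,x,u,g_c(u)\big),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^{n_u}, \tag{1}$$

where $f$ is continuously differentiable. The effort $g_c$ and the running cost $l$ are continuous and real-valued. The target $\mathcal F\subseteq\mathbb R^n$ is arbitrary, $0<\rho_1\le\rho_2$, and the final time $T$ is free. Controls are measurable and bounded. Boundedness is automatic when $g_c$ is a norm, and Section V treats unbounded controls. We write $\|\cdot\|$ for the Euclidean norm and a.e. for almost everywhere. Differential equations and control constraints are required to hold a.e.

*Problem 1 (Original):*

$$\min_{u,T}\int_0^T l\big(t,g_c(u)\big)\,dt\quad\text{subject to:} \tag{2}$$

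$$\dot x=f\big(t,x,u,g_c(u)\big),\quad \rho_1\le g_c(u)\le\rho_2,\quad x(0)=x_{\rm in},\quad x(T)\in\mathcal F. \tag{3}$$

*Problem 2 (Relaxed):*

$$\min_{u,T,\Gamma}\int_0^T l(t,\Gamma)\,dt\quad\text{subject to:} \tag{4}$$

$$\dot x=f(t,x,u,\Gamma),\quad g_c(u)\le\Gamma,\quad \rho_1\le\Gamma\le\rho_2,\quad x(0)=x_{\rm in},\quad x(T)\in\mathcal F. \tag{5}$$

Given a feasible point $\{u,x,T,\Gamma\}$ of Problem 2, let $A(t)=\partial f/\partial x$ and $B(t)=\partial f/\partial u$ along it. For $p\in\mathbb R^n$, define a costate and its output by

$$\dot\lambda_p=-A^\top\lambda_p,\qquad \lambda_p(T)=p,\qquad y_p=B^\top\lambda_p. \tag{6}$$

The output $y_p$ is bounded in $t$ and linear in $p$. The *slack set* is

$$S=\{t\in[0,T]: g_c(u(t))<\Gamma(t)\}.$$

We use two textbook facts. The second is itself a consequence of the implicit function theorem, as the Appendix shows.

**(F1)** *Implicit function theorem* [7, Theorem 15.1]. Let $G(\tau,p)\in\mathbb R^n$ and $\partial G/\partial p$ be continuous near $(T,0)\in\mathbb R\times\mathbb R^n$. Suppose that $G(T,0)=0$ and that $\partial G/\partial p$ is invertible there. Then for all $\tau$ near $T$ the equation $G(\tau,p)=0$ has a solution $p(\tau)$, with $p(\tau)\to0$ as $\tau\to T$.

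**(F2)** *Dependence on a parameter.* Let $x$ solve $\dot x=F(t,x,0)$ on $[0,T']$, where $F(t,z,p)$ is measurable in $t$ and continuously differentiable in $(z,p)$. Suppose that $F$ and these derivatives are bounded by an integrable function of $t$ when $(z,p)$ is within a fixed distance of $(x(t),0)$. Then for small $p$ the solution of $\dot x_p=F(t,x_p,p)$, $x_p(0)=x(0)$, exists on $[0,T']$. Both $x_p(t)$ and $\partial x_p(t)/\partial p$ are continuous in $(t,p)$, and the derivative satisfies the linearized equation.

The following lemma carries the main argument.

*Lemma 1:* Let $\{u,x,T,\Gamma\}$ be optimal for Problem 2, and let $l\ne0$ on $[0,\infty)\times[\rho_1,\rho_2]$. Then there is a $p\ne0$ such that $y_p=0$ a.e. on $S$.

*Proof:* Suppose there is none. Let $d(t)$ be the distance from $(u(t),\Gamma(t))$ to the closed set $\{(v,\gamma):g_c(v)\ge\gamma\}$. Then $d$ is bounded, measurable, and positive exactly on $S$. Define

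$$u_p=u+d\,y_p\quad\text{on }[0,T]. \tag{7}$$

For small $p$ we have $\|y_p\|<1$, so $g_c(u_p)\le\Gamma$ by the definition of $d$. Continue $(u_p,\Gamma)$ slightly beyond $T$ with one fixed admissible value. Let $x_p$ be the resulting trajectory from $x_{\rm in}$, given by (F2).

Let $W$ be the Jacobian of $p\mapsto x_p(T)$ at $0$. Then $Wp=\xi(T)$, where $\dot\xi=A\xi+d\,By_p$ and $\xi(0)=0$. By (6), $\frac{d}{dt}(\lambda_p^\top\xi)=d\,\|y_p\|^2$, and so

$$p^\top Wp=\int_0^T d(t)\,\|y_p(t)\|^2\,dt. \tag{8}$$

By our supposition this is positive for all $p\neq0$. Hence $W$ is invertible.

Apply (F1) to $G(\tau,p)=x_p(\tau)-x(T)$. For every $\tau$ near $T$ we obtain a small $p$ with $x_p(\tau)=x(T)\in\mathcal F$. Thus $\{u_p,x_p,\tau,\Gamma\}$ is feasible, with cost $\int_0^\tau l(t,\Gamma)\,dt$. Since $l$ is continuous and never zero, it has one sign, and this cost is strictly monotone in $\tau$. It therefore has no minimum at $\tau=T$, contradicting optimality. ■

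To state the observability hypothesis, set

$$B_0=B,\qquad B_{j+1}=\dot B_j-AB_j, \tag{9}$$

so that $\frac{d}{dt}(B_j^\top\lambda_p)=B_{j+1}^\top\lambda_p$ a.e. whenever $B_j$ is differentiable a.e.

*Condition 1:* At least one of the following holds.

- **(a)** *Rank form.* For some $k$, the matrices $B_0,\dots,B_k$ exist a.e. and $[B_0,\dots,B_k]$ has rank $n$ a.e. on $[0,T]$.
- **(b)** *Interval form.* No $y_p$ with $p\ne0$ vanishes a.e. on a subinterval of $[0,T]$, and $u$ and $\Gamma$ are continuous at almost every time.

Form (a) with $k=n-1$ is the test in [4, Lemma 2], of the type studied in [14]. The sign in (9) follows [4, Eq. (21)]; the opposite sign in [4, Eq. (17)] appears to be a misprint. The first half of (b) is the total observability of [4, Condition 1]. The second half holds, for example, for piecewise continuous controls. We need the condition only along the optimal solution, whereas [4] assumes it along every feasible one.

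*Theorem 1:* Let $\{u,x,T,\Gamma\}$ be optimal for Problem 2 and satisfy Condition 1, and let $l\ne0$ on $[0,\infty)\times[\rho_1,\rho_2]$. Then $g_c(u)=\Gamma$ a.e., and $\{u,x,T\}$ is optimal for Problem 1.

*Proof:* Suppose that $S$ has positive measure, and take $p\neq0$ from Lemma 1.

In case (b), $S$ contains a point where $u$ and $\Gamma$ are continuous, and hence contains an interval. There $y_p=0$ a.e., which (b) forbids.

In case (a), recall that a function which is differentiable a.e. and vanishes a.e. on $S$ has zero derivative a.e. on $S$. Indeed, all but countably many of its zeros are limits of other zeros. (This device is familiar from the study of switching functions [6].) By induction, $B_j^\top\lambda_p=0$ a.e. on $S$ for $j=0,\dots,k$. The rank condition gives $\lambda_p(t)=0$ for some $t$, so $p=0$, a contradiction.

Hence $g_c(u)=\Gamma$ a.e., and $\{u,x,T\}$ is feasible for Problem 1 at the same cost. Every feasible point of Problem 1 gives one of Problem 2 at the same cost, on setting $\Gamma=g_c(u)$. So none is cheaper. ■

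Lemma 1 also gives the conclusion at once if every $y_p$ with $p\neq0$ is nonzero a.e., which is the property that the proof in [4] uses. When part of the final state is free, the lemma can be sharpened.

*Corollary 1:* In Lemma 1, suppose that $x(T)+V\subseteq\mathcal F$ for a proper subspace $V$ of $\mathbb R^n$. Then $p$ can be chosen in $V^\perp$.

*Proof:* Repeat the proof with $p\in V^\perp$ and $G(\tau,p)=\Pi\big(x_p(\tau)-x(T)\big)$, where $\Pi$ is the orthogonal projection onto $V^\perp$. Since $p^\top\Pi Wp=p^\top Wp$, identity (8) makes $\Pi W$ invertible on $V^\perp$. Finally, $G=0$ implies $x_p(\tau)\in\mathcal F$. ■

## III. Practical Examples

We recover the two applications in [4]. In both, $g_c(u)=\|u\|$, and the position $r$ and velocity $v$ are prescribed at the final time.

### A. Minimum-fuel Landing

Here $l=\Gamma$, the final mass is free, and the relaxed dynamics are

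$$\dot v=a(r,v)+u/m,\qquad \dot r=v,\qquad \dot m=-\beta\Gamma. \tag{10}$$

The term $a$ collects gravity and drag and is assumed continuously differentiable. We also assume $m>0$ along the optimal trajectory. This suffices because Lemma 1 uses only nearby states. The costate $(\lambda_v,\lambda_r,\lambda_m)$ satisfies

$$\dot\lambda_v=-(\partial a/\partial v)^\top\lambda_v-\lambda_r,\qquad \dot\lambda_r=-(\partial a/\partial r)^\top\lambda_v,\qquad y=\lambda_v/m. \tag{11}$$

Suppose that $S$ has positive measure. Corollary 1 gives a nonzero costate with $\lambda_m(T)=0$ and $\lambda_v=0$ a.e. on $S$. Then $\dot\lambda_v=0$, and hence $\lambda_r=0$, a.e. on $S$. The pair $(\lambda_v,\lambda_r)$ solves the homogeneous system (11), so it vanishes identically. The whole costate is then zero at $T$, a contradiction. Thus $S$ is null and the relaxation is lossless.

### B. Velocity-controlled Aircraft

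Here $\dot v=\kappa(u-v)-C_D\|v\|v$ and $\dot r=v$, with $\kappa\ne0$. In the coordinates $(v,r)$,

$$[B_0,B_1]=\begin{bmatrix}\kappa I&*\\0&-\kappa I\end{bmatrix}$$

has full rank. Theorem 1 therefore applies for every continuous nonvanishing running cost.

## IV. A Counterexample

The proof in [4] shows that the output vanishes on no interval, and infers that it is nonzero a.e. This inference can fail, and the conclusion can fail with it.

*Proposition 1:* There is an instance with $f$ continuously differentiable, $g_c(u)=|u|$ and $l=1$ in which (6) is observable on every subinterval along every feasible trajectory of Problem 2, Problem 2 has a unique optimal solution, and Problem 1 is infeasible.

*Proof:* Let $K\subset[0,1]$ be a closed, nowhere dense set of measure $\mu>0$ that contains $0$ and $1$. Put $b(t)=(t-\alpha)^2(\beta-t)^2$ on each component $(\alpha,\beta)$ of $[0,1]\setminus K$, and $b=0$ elsewhere. On these components $b\le\operatorname{dist}(t,K)^2$ and $|\dot b|\le2\operatorname{dist}(t,K)$, so $b$ is continuously differentiable. Take $\rho_1=\frac12$, $\rho_2=1$, and the state $(z_1,z_2)$ with

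$$\dot z_1=\Gamma-t-b(t)(1-u),\qquad \dot z_2=u^2,\qquad x_{\rm in}=0,\qquad \mathcal F=\{(\tfrac12,\,1-\mu)\}. \tag{12}$$

Every admissible control gives $z_1(T)\le T-T^2/2\le\frac12$. Equality holds exactly when $T=1$, $\Gamma=1$ a.e., and $u=1$ a.e. off $K$. In that case $z_2(1)=1-\mu+\int_Ku^2\,dt$, so the target is reached exactly when $u=0$ a.e. on $K$.

Problem 2 thus has exactly one feasible point, up to null sets. It has $|u|<\Gamma$ a.e. on $K$, so Problem 1 has none.

Along this point $A=0$ and $y_p=p_1b+2p_2u$. Every subinterval of $[0,1]$ contains an interval disjoint from $K$, on which $u=1$ a.e. and $b$ is not constant. If $y_p=0$ a.e. there, then $p=0$. ■

The same function separates the two notions of observability. The scalar pair $A=0$, $B=b$ is observable on every subinterval of $[0,1]$, but fails the rank test on $K$.

## V. Discussion

The proof in [4] is brief on the page because it cites the maximum principle. The usual proof of that principle requires needle variations, a cone of endpoint directions, a fixed-point or conic implicit function theorem, and a separating hyperplane. Variations of the final time are then needed for transversality. On top of this, [4] analyzes the cost multiplier and the maximizers of the Hamiltonian. Lemma 1 replaces all of these steps with the explicit family (7) and the identity (8). The family has as many parameters as there are states and satisfies the constraint by construction, so the ordinary implicit function theorem suffices. Neither $l$ nor $g_c$ is differentiated, and the geometry of $\mathcal F$ plays no role.

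The argument also adapts to other classes of controls. If $u$ and $\Gamma$ are piecewise continuous, so is (7), and optimality within that class is enough. If unbounded controls are admitted, make the customary assumption that $f$ and $\partial f/\partial x$, evaluated at $(t,z,u(t),\Gamma(t))$, have an integrable bound for $z$ within a fixed distance of $x(t)$. Setting $d=0$ wherever $\|u\|>R$ proves Lemma 1 with $S\cap\{\|u\|\le R\}$ in place of $S$. If $S$ has positive measure, then for large $R$ so does this set, and in case (b) it contains an interval. Theorem 1 follows as before.

## VI. Conclusion

We proved the lossless convexification theorem of [4] without the maximum principle. With a free final time and a nonvanishing running cost, the relaxation is exact under the almost-everywhere rank test. It is also exact under observability on subintervals when the optimal controls are continuous almost everywhere, and that continuity assumption cannot simply be dropped.

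## Appendix

For completeness we derive (F2). Let $h$ be the integrable bound. For $(z,p)$ near $(x,0)$ in $C([0,T'];\mathbb R^n)\times\mathbb R^n$, define

$$\Psi(z,p)(t)=z(t)-x(0)-\int_0^tF\big(s,z(s),p\big)\,ds.$$

Then $\Psi(x,0)=0$, and $\Psi$ is continuously differentiable by dominated convergence. Its derivative in $z$ at $(x,0)$ is $I-L$, where

$$(L\xi)(t)=\int_0^t\frac{\partial F}{\partial z}\big(s,x(s),0\big)\,\xi(s)\,ds.$$

Since $\|L^j\|\le\big(\int_0^{T'}h\big)^j/j!$, the operator $I-L$ is invertible. The implicit function theorem in Banach spaces [7, §15] gives a continuously differentiable map $p\mapsto x_p\in C([0,T'];\mathbb R^n)$ with $\Psi(x_p,p)=0$. This yields the joint continuity in (F2). Differentiating $\Psi(x_p,p)=0$ gives the linearized equation. ■
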